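# Index sets for which the mean-violation penalty function is convex

Claude

*Autonomous unpublished manuscript*

The penalty function of Conn and Gould charges a semi-infinite constraint its mean violation over the set where it is violated. We ask for which convex index sets this function is convex for every convex program whose constraints are affine in the index. The class of such sets is closed under Cartesian products and contains all simplices, boxes, ellipsoids and spectraplexes. A simple polytope belongs to it if and only if it is affinely equivalent to a product of simplices. For solvable programs of this kind, with index sets in the class and a Slater point, the local minimizers of the penalty function are exactly the solutions once the parameter is small. On an obliquely cut triangular prism, by contrast, the penalty function of a linear program can have a non-global local minimizer for all small values of the parameter. This answers in the negative a question left open by Conn and Gould.

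*Key words:* Semi-infinite programming, exact penalty functions, convexity, mean residual life, products of simplices.

## Introduction

A penalty function for a semi-infinite program must summarize a continuum of violations in one number. The integral of the violation, used by Pietrzykowski (1970), preserves convexity but is not in general exact. The largest violation preserves convexity and is exact under a constraint qualification, but it disregards all other violations. See Tanaka, Fukushima and Ibaraki (1988) and Bigi and Tomassini (2026) for methods based on the maximum, and Auslender, Goberna and López (2009) for integral and smoothing methods.

Conn and Gould (1987) divided the integral of the violation by the volume of the violated set. For convex programs whose constraints are convex in the index, they proved under regularity assumptions that global minimizers of the resulting function solve the program when the parameter is small. They left open whether the function is convex and whether its local minimizers must be global. We know of no later work that settles either point.

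We show that the answer depends on the shape of the index set, even when the constraints are affine in the index, as in robust linear programming. This leads to the question studied here: *which index sets make the penalty function convex?*

The formula gives little reason to expect a positive answer for any index set of dimension greater than one. It is a quotient of two integrals over a moving region. It resembles the conditional value-at-risk of Rockafellar and Uryasev (2000), but the convexity of that quantity rests on holding the probability of the region fixed.

The closest positive results known to us concern the mean residual life $E[Z-c\mid Z>c]$ of a single random variable. This is convex in $c$ for the normal law (Sampford (1953)), for laws with concave hazard rate (Gupta and Kirmani (2000)), and more generally when the reciprocal of the hazard rate is convex (Goldstein and Wachter (2026)). We need convexity jointly in the threshold and in all the coefficients of a linear combination of random variables. Our main theorem says that, for log-concave laws, this joint convexity is preserved by independent sums.

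Section 1 reduces the question to a property of the index set. Section 2 proves the theorem on sums and applies it to the standard index sets. Section 3 classifies the simple polytopes with the property and gives the counterexample. Section 4 contains examples and open questions.

## 1. The problem and the mean violation

We consider the problem

$$\text{SIP:}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \phi_i(x,t)\ge 0\quad\forall t\in T_i,\quad i=1,\dots,m,$$

with real-valued functions, under the following assumptions.

**Assumption 1.** Each $T_i\subset\mathbb R^{p_i}$ is a convex body, that is, a compact convex set with non-empty interior.

**Assumption 2.** The function $f$ is convex, and each $\phi_i(x,t)$ is concave in $x$ and affine in $t$.

For exactness, but not for convexity, we also use the following.

**Assumption 3.** SIP has a solution $x^*$, and there are $\hat x$ and $\delta>0$ such that $\phi_i(\hat x,t)\ge\delta$ for all $i$ and all $t\in T_i$.

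For a convex body $T\subset\mathbb R^p$ and an affine function $g$, define the *mean violation*

$$M_T(g)=\int_{T\cap\{g>0\}}g(t)\,dt\Big/\int_{T\cap\{g>0\}}dt,\tag{1.1}$$

with $M_T(g)=0$ if $g\le0$ on $T$. The penalty function of Conn and Gould is

$$\rho(x,\mu)=\mu f(x)+\sum_{i=1}^m M_{T_i}\big(-\phi_i(x,\cdot)\big),\qquad\mu>0.\tag{1.2}$$

Writing $g_+=\max(g,0)$, we have

$$\frac1{p+1}\max_T g_+\le M_T(g)\le\max_T g_+.\tag{1.3}$$

The lower bound follows from the homothety used in Lemma 2.2 of Conn and Gould. Let $g$ attain its maximum $h>0$ at $z$, and put $\Omega=T\cap\{g>0\}$. For $0\le\theta<1$ we have $g>\theta h$ on $\theta z+(1-\theta)\Omega$, a subset of $T$ of volume $(1-\theta)^p\operatorname{vol}\Omega$. Integrating over $\theta$ gives the bound.

**Definition.** A convex body $T$ is *admissible* if $M_T$ is convex on the space of affine functions.

Admissibility is invariant under invertible affine maps. If $T$ is not admissible, the linear problem with $x=(a,b)$, $f=0$ and $\phi(x,t)=-a^{\mathsf T}t-b$ has a non-convex penalty function. In the other direction we have the following.

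**Proposition 1.1.** *Suppose that Assumptions 1 and 2 hold and that every $T_i$ is admissible. Then $\rho(\cdot,\mu)$ is convex for every $\mu>0$. If Assumption 3 also holds and*

$$(p+1)\,\mu\,\big(f(\hat x)-f(x^*)\big)<\delta,\qquad p=\max_i p_i,$$

*then the local minimizers of $\rho(\cdot,\mu)$ are exactly the solutions of SIP.*

**Proof.** If $T$ is admissible, $M_T$ is convex and positively homogeneous, hence subadditive. When $g\le g'$ on $T$, it follows that

$$M_T(g)\le M_T(g')+M_T(g-g')=M_T(g').$$

Thus $M_T$ is convex and monotone, and each term of (1.2) is convex in $x$.

Let $v=\max_i\max_{t\in T_i}(-\phi_i(x,t))_+$. By concavity, $(\delta x+v\hat x)/(\delta+v)$ is feasible. Hence

$$f(x)\ge f(x^*)-v\big(f(\hat x)-f(x^*)\big)/\delta .$$

Together with (1.3), this gives $\rho(x,\mu)\ge\mu f(x^*)+\varepsilon v$ for some $\varepsilon>0$ independent of $x$. Since $\rho=\mu f$ on the feasible set, the global minimizers of $\rho$ are the solutions of SIP. By convexity there are no other local minimizers. □

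## 2. The product case

It is convenient to work with random variables. Call a real random variable $Z$ *regular* if it is constant or has a log-concave density. Such a variable is integrable. We use three standard consequences of Prékopa (1973):

- The survival function $\bar F(c)=P(Z>c)$ of a regular variable is log-concave.
- A sum of independent regular variables is regular.
- If a random vector $X$ has a log-concave density, every $a^{\mathsf T}X+b$ is regular.

For regular $Z$ and real $c$, let $Z^{[c]}$ have the law of $Z$ conditioned on $Z>c$. If $P(Z>c)=0$, let $Z^{[c]}$ be the constant $c$. Put

$$\Psi_Z(c)=E\,Z^{[c]},$$

so that $\Psi_Z(c)-c$ is the mean residual life, defined on the whole real line.

Let $q_Z(c,v)$, $0<v<1$, be the non-increasing quantile function of $Z^{[c]}$. If $Z$ has a density and $\bar F(c)>0$, it is the unique solution $q$ of $\bar F(q)=v\bar F(c)$. If $\bar F(c)=0$ it equals $c$, and if $Z$ is the constant $z$ it equals $\max(z,c)$. In each case it is continuous in $v$ and satisfies

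$$\int_0^1q_Z(c,u)\,du=\Psi_Z(c),\qquad \frac1v\int_0^vq_Z(c,u)\,du=\Psi_Z\big(q_Z(c,v)\big).\tag{2.1}$$

We also have

$$0\le q_Z(c',v)-q_Z(c,v)\le c'-c\qquad(c\le c').\tag{2.2}$$

This is clear for constants. Otherwise let $\omega\le\infty$ be the right end of the support, fix $v$, and write $q(c)=q_Z(c,v)$. The function $\Lambda=-\log\bar F$ is convex, and it is strictly increasing where it is positive and finite. For $c<\omega$ we have $\Lambda(q(c))=\Lambda(c)-\log v$ and $c<q(c)<\omega$. If $c<c'<\omega$, then $q(c)\le q(c')$, and convexity gives

$$\Lambda\big(q(c)+c'-c\big)\ge\Lambda(q(c))+\Lambda(c')-\Lambda(c)=\Lambda(q(c')).$$

This proves (2.2) below $\omega$. If $\omega$ is finite, then $q(c)\to\omega$ as $c\uparrow\omega$ and $q(c)=c$ for $c\ge\omega$, so (2.2) holds everywhere. In particular, $\Psi_Z$ is non-decreasing and 1-Lipschitz.

**Definition.** A family $(Z_\eta)_{\eta\in\mathbb R^d}$ of regular variables is a *convex family* if $\Psi_{Z_\eta}(c)$ is jointly convex in $(\eta,c)$.

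The definition concerns only conditional means. The first lemma shows that it controls the conditional laws. It is a version, for three variables, of the known fact that the mean residual life order implies the increasing convex order (see Shaked and Shanthikumar (2007)).

**Lemma 2.1.** *Let $(Z_\eta)$ be a convex family, let $0\le\theta\le1$, and let $(\eta,c)=(1-\theta)(\eta_0,c_0)+\theta(\eta_1,c_1)$. Put*

$$q=q_{Z_\eta}(c,\cdot),\qquad q_j=q_{Z_{\eta_j}}(c_j,\cdot),\qquad \bar q=(1-\theta)q_0+\theta q_1 .$$

*Then $\int_0^1\psi(q(v))\,dv\le\int_0^1\psi(\bar q(v))\,dv$ for every convex, non-decreasing, Lipschitz function $\psi$.*

**Proof.** Let $H(v)=\int_0^v(q-\bar q)$. This function is continuous on $[0,1]$ and differentiable on $(0,1)$. We have $H(0)=0$, and $H(1)\le0$ by (2.1) and the hypothesis.

Suppose that $H$ has a positive maximum at $v$. Then $0<v<1$ and $q(v)=\bar q(v)$. By (2.1) and the hypothesis,

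$$\frac1v\int_0^vq=\Psi_{Z_\eta}(\bar q(v))\le(1-\theta)\Psi_{Z_{\eta_0}}(q_0(v))+\theta\,\Psi_{Z_{\eta_1}}(q_1(v))=\frac1v\int_0^v\bar q .$$

This contradicts $H(v)>0$. Hence $H\le0$ throughout.

Let $\psi'$ be the right derivative of $\psi$. Then $\psi(q)-\psi(\bar q)\le\psi'(q)(q-\bar q)$. The function $v\mapsto\psi'(q(v))$ is bounded, non-negative and non-increasing. It is therefore, almost everywhere, a non-negative mixture of indicators of intervals $(0,u)$. Since $H\le0$, its integral against $q-\bar q$ is non-positive. □

Let $\mathcal W$ be the class of convex functions $w:\mathbb R^d\times\mathbb R\to\mathbb R$ such that

$$0\le w(\eta,s')-w(\eta,s)\le s'-s\qquad(s\le s').\tag{2.3}$$

**Lemma 2.2.** *If $(Z_\eta)$ is a convex family and $w\in\mathcal W$, then the function*

$$\tilde w(\eta,s)=s+E\,w\big(\eta,Z_\eta^{[-s]}\big)$$

*belongs to $\mathcal W$.*

**Proof.** Write $\tilde w(\eta,s)=s+K(\eta,-s)$, where

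$$K(\eta,c)=\int_0^1w\big(\eta,q_{Z_\eta}(c,v)\big)\,dv .$$

By (2.2) and (2.3), $K$ is non-decreasing and 1-Lipschitz in $c$. Hence $\tilde w$ satisfies (2.3). In the notation of Lemma 2.1,

$$K(\eta,c)\le\int_0^1w(\eta,\bar q(v))\,dv\le(1-\theta)K(\eta_0,c_0)+\theta K(\eta_1,c_1).$$

The first inequality is that lemma with $\psi=w(\eta,\cdot)$, and the second is the joint convexity of $w$. So $K$ and $\tilde w$ are convex. □

We now represent the conditional mean of a sum as a long-run average along a Gibbs sampler. Propagating convexity through a Markov recursion is a method from the theory of stochastic convexity; see Shaked and Shanthikumar (1988), and Shanthikumar and Yao (1991) for its use in queueing.

**Theorem 2.3.** *Let $(U_\eta)$ and $(V_\eta)$ be convex families, with $U_\eta$ and $V_\eta$ independent for each $\eta$. Then $(U_\eta+V_\eta)$ is a convex family.*

**Proof.** For every regular $Z$ we have $\Psi_{Z-c}(c')=\Psi_Z(c+c')-c$. Thus $V_\eta-c$ is a convex family in the parameter $(\eta,c)$, and

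$$\Psi_{U_\eta+V_\eta}(c)=c+\Psi_{U_\eta+V_\eta-c}(0).$$

After absorbing $c$ into $\eta$, it suffices to prove that $M(\eta)=\Psi_{U_\eta+V_\eta}(0)$ is convex.

For fixed $\eta$, define a Markov chain $S_0,S_1,\dots$ as follows. Given $S_j=s$, the variable $S_{j+1}$ has the law of $V_\eta^{[-s]}$ if $j$ is even, and of $U_\eta^{[-s]}$ if $j$ is odd. By (2.2), all the $S_j$ are integrable if $S_0$ is. Put

$$W_k(\eta,s)=E\,[\,S_0+S_1+\dots+S_{2k-1}\mid S_0=s\,].$$

By the Markov property, $W_k$ is obtained from the zero function by applying the operation of Lemma 2.2 a total of $2k$ times, using the two families alternately. Hence $W_k\in\mathcal W$.

We claim that for each $\eta$ there is an integrable initial state $S_0$, with law independent of $k$, such that

$$E\,W_k(\eta,S_0)=kM(\eta).\tag{2.4}$$

Suppose first that $P(U_\eta+V_\eta>0)>0$. Let $\pi$ be the law of $(U_\eta,V_\eta)$ conditioned on this event. By independence, under $\pi$ the second coordinate has the law of $V_\eta^{[-s]}$ given that the first equals $s$. Likewise, the first has the law of $U_\eta^{[-s]}$ given that the second equals $s$. Give $S_0$ the first marginal of $\pi$. Then every pair $(S_{2j},S_{2j+1})$ has law $\pi$, and its sum has mean $M(\eta)$. This gives (2.4).

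Suppose instead that $P(U_\eta+V_\eta>0)=0$, so that $M(\eta)=0$. By independence, the essential suprema $u^*$ and $v^*$ of the two variables are finite and satisfy $u^*+v^*\le0$. Started at $S_0=u^*$, the chain is $u^*,-u^*,u^*,-u^*,\dots$, and (2.4) holds again.

Since $W_k$ is 1-Lipschitz in $s$, (2.4) implies

$$|W_k(\eta,0)-kM(\eta)|\le E|S_0| .$$

Thus $M$ is the pointwise limit of the convex functions $W_k(\cdot,0)/k$. □

For a random vector $X$ with a log-concave density, put $M_X(a,b)=\Psi_{a^{\mathsf T}X+b}(0)$, and call $X$ *admissible* if $M_X$ is convex. Since $\Psi_{a^{\mathsf T}X+b}(c)=c+M_X(a,b-c)$, this says exactly that $a^{\mathsf T}X+b$ is a convex family in $(a,b)$. When $X$ is uniform on $T$, we have $M_X=M_T$.

**Corollary 2.4.** (i) *If $X$ and $Y$ are independent random vectors with log-concave densities, then $(X,Y)$ is admissible if and only if both $X$ and $Y$ are. In particular, a product of convex bodies is admissible if and only if each factor is.*

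(ii) *If two independent real random variables have log-concave densities, and their mean residual life functions are convex on $\mathbb R$, then the same is true of their sum.*

**Proof.** For (i), apply Theorem 2.3 to $a^{\mathsf T}X$ and $a'^{\mathsf T}Y+b$, with $\eta=(a,a',b)$. The converse follows by setting $a=0$ or $a'=0$. For (ii), take families that do not depend on $\eta$. □

Part (ii) may be compared with the fact that the class of all laws with decreasing mean residual life is not closed under convolution (Bondesson (1983)).

To use part (i), we need one family of examples in dimension one.

**Lemma 2.5.** *A gamma variable with shape parameter $\alpha\ge1$ is admissible.*

The proof is given in Appendix 1.

The *spectraplex* of order $r\ge2$ is the set of real symmetric positive semidefinite $r\times r$ matrices of trace one, regarded as a convex body in its affine hull. It is the natural index set for a semidefinite constraint.

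**Theorem 2.6.** *Every finite Cartesian product of simplices, ellipsoids and spectraplexes is admissible. In particular, every box is admissible.*

**Proof.** By Corollary 2.4 it suffices to treat a single factor.

Let $\Gamma=(\Gamma_1,\dots,\Gamma_r)$ have independent gamma coordinates of shape $\alpha\ge1$ and scale one. It is admissible by Lemma 2.5 and Corollary 2.4. The vector $D=\Gamma/\sum_j\Gamma_j$ is independent of $\sum_j\Gamma_j$. It has the Dirichlet density, proportional to $\prod_jd_j^{\alpha-1}$ on the standard simplex. Hence

$$N_{r,\alpha}(y):=E[\,y^{\mathsf T}D\mid y^{\mathsf T}D>0\,]=\frac{M_\Gamma(y,0)}{r\alpha}$$

is a convex symmetric function of $y\in\mathbb R^r$. As before, the value is zero when the event is null.

*Simplices.* The barycentric coordinates of a uniform point of a simplex in $\mathbb R^p$ have the law of $D$ with $r=p+1$ and $\alpha=1$. Thus $M_T(g)=N_{p+1,1}(y)$, where $y$ lists the values of $g$ at the vertices.

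*Ellipsoids.* We may take $T$ to be the unit ball of $\mathbb R^p$. For a uniform point $t$, the variable $a^{\mathsf T}t$ has the law of $\|a\|t_1$, and $t_1$ has density proportional to $(1-t_1^2)^{(p-1)/2}$. Taking $D=\frac12(1+t_1,1-t_1)$ gives

$$M_T(a^{\mathsf T}t+b)=N_{2,(p+1)/2}\big(b+\|a\|,\ b-\|a\|\big).$$

The function $(s,b)\mapsto N_{2,(p+1)/2}(b+s,b-s)$ is convex and even in $s$, so it is non-decreasing in $s\ge0$. Substituting $s=\|a\|$ therefore preserves convexity.

*Spectraplexes.* Each affine function has the form $g(t)=\operatorname{tr}(Bt)$ for a unique symmetric matrix $B$. The matrices in $T$ with a given positive diagonal $d$ are $t_{jk}=\sqrt{d_jd_k}\,c_{jk}$, where $(c_{jk})$ ranges over the correlation matrices. They form a set of volume proportional to $\prod_jd_j^{(r-1)/2}$. So the diagonal of a uniform point has the law of $D$ with $\alpha=(r+1)/2$.

The uniform law is invariant under orthogonal conjugation. Therefore

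$$M_T(g)=N_{r,(r+1)/2}\big(\lambda(B)\big),$$

where $\lambda(B)$ is the vector of eigenvalues. By the theorem of Davis (1957), a convex symmetric function of the eigenvalues is a convex function of the matrix. □

## 3. The polyhedral case

Admissibility restricts every face of a polytope.

**Lemma 3.1.** *Let $T\subset\mathbb R^p$ be an admissible polytope, let $G$ be a face of dimension $k\ge2$, possibly $T$ itself, and let $F$ be a facet of $G$. Let $s$ be an affine function that vanishes on $F$ and is positive on $G\setminus F$. If $A(\sigma)$ is the $(k-1)$-dimensional volume of $G\cap\{s=\sigma\}$, then $A'(0+)\le0$.*

**Proof.** Put $d=p-k$. For an affine function $g$ that is positive somewhere on $G$, define

$$L(g)=\int_{G\cap\{g>0\}}g^{\,d+1}\Big/\int_{G\cap\{g>0\}}g^{\,d}.$$

We first show that $L$ is convex along any segment of such functions. If $d=0$, then $L=M_T$ and there is nothing to prove.

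If $d\ge1$, choose coordinates $t=(y,z)\in\mathbb R^k\times\mathbb R^d$ with $G\subset\{z=0\}$. The facets of $T$ containing $G$ have linear inequalities $l_j(z)\ge0$. These define a cone $C\subset\mathbb R^d$ with non-empty interior, and $l=\sum_jl_j$ is positive on $C\setminus\{0\}$.

In both integrals defining $M_T(g-\tau l)$, substitute $z=\zeta/\tau$ and let $\tau\to\infty$. The Jacobians cancel. The indicator of $\{(y,\zeta):(y,\zeta/\tau)\in T\}$ converges almost everywhere to that of $G\times C$, and $g-\tau l$ converges to $g(y,0)-l(\zeta)$, whose zero set is null. The regions of integration stay bounded, because on them $\zeta\in C$ and $l(\zeta)\le\max_Tg$.

For some $\gamma>0$ and all $h>0$, homogeneity gives

$$\operatorname{vol}\{\zeta\in C:l(\zeta)<h\}=\gamma h^d,\qquad\int_C(h-l(\zeta))_+\,d\zeta=\frac{\gamma h^{d+1}}{d+1}.$$

By dominated convergence, $M_T(g-\tau l)\to L(g)/(d+1)$. This proves the asserted convexity.

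Now take $g=\varepsilon-s$ with $\varepsilon>0$. Between consecutive vertex levels $A$ is a polynomial, so

$$A(\sigma)=A(0)\big(1+\kappa\sigma+O(\sigma^2)\big)\qquad(\sigma\downarrow0),$$

where $A(0)>0$. For each integer $j\ge0$,

$$\int_0^\varepsilon(\varepsilon-\sigma)^jA(\sigma)\,d\sigma=\frac{A(0)\,\varepsilon^{j+1}}{j+1}\Big(1+\frac{\kappa\varepsilon}{j+2}+O(\varepsilon^2)\Big).$$

Consequently

$$\frac{L(\varepsilon-s)}{\varepsilon}=\frac{d+1}{d+2}\Big(1-\frac{\kappa\varepsilon}{(d+2)(d+3)}+O(\varepsilon^2)\Big).$$

The function $\varepsilon\mapsto L(\varepsilon-s)$ is convex and tends to zero as $\varepsilon\downarrow0$. The left side is therefore non-decreasing in $\varepsilon$, which forces $\kappa\le0$. □

A polytope in $\mathbb R^p$ is *simple* if each vertex lies on exactly $p$ facets. Equivalently, the gradients of the active facet inequalities are linearly independent at each point.

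**Lemma 3.2.** *A simple polytope whose two-dimensional faces are all triangles or parallelograms is affinely equivalent to a product of simplices.*

This is the affine form of a known combinatorial characterization; see Wiemeler (2015) and Yu and Masuda (2021). A direct proof is included in Appendix 2.

**Theorem 3.3.** *Every two-dimensional face of an admissible polytope is a triangle or a parallelogram. A simple polytope is admissible if and only if it is affinely equivalent to a product of simplices.*

**Proof.** Let $G$ be a two-dimensional face, and let $F$ be an edge of $G$ with interior angles $\beta$ and $\beta'$ at its ends. Apply Lemma 3.1 with $s$ equal, on $G$, to the distance from the line through $F$. This gives

$$0\ge A'(0+)=-\cot\beta-\cot\beta'=-\frac{\sin(\beta+\beta')}{\sin\beta\,\sin\beta'},$$

so $\beta+\beta'\le\pi$.

If $G$ has $r$ edges, summing over them gives $2(r-2)\pi\le r\pi$. Hence $r\le4$. If $r=4$, equality holds at every edge and $G$ is a parallelogram. The second assertion now follows from Lemma 3.2 and Theorem 2.6. □

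Non-convexity alone does not show that a descent method can be trapped when $\mu$ is small. We now show that this happens, for a linear problem in one variable. Let

$$T=\{t\in\mathbb R^3:\ t_1\ge-1,\quad0\le t_2\le1-t_1,\quad0\le t_3\le1-\tfrac12t_1\}.$$

This is a triangular prism with one end cut obliquely.

**Theorem 3.4.** *Let $u(t)=1+40t_2+t_3$, and consider the problem*

$$\underset{x\in\mathbb R}{\text{minimize}}\ -x\quad\text{subject to}\quad-t_1-x\,u(t)\ge0\quad\forall t\in T.\tag{3.1}$$

*Its feasible set is $(-\infty,-1]$. For every $0<\mu<\frac14$, the solution $x^*=-1$ is the unique global minimizer of $\rho(\cdot,\mu)$, and $\rho(\cdot,\mu)$ also has a local minimizer in $(0,\infty)$.*

**Proof.** On $T$ we have $u\ge1$ and $t_1\le1$, with equality in both only at $(1,0,0)$. This identifies the feasible set.

Write $h(x)=M_T(t_1+xu)$, so that $\rho(x,\mu)=-\mu x+h(x)$. For $x>-1$, (1.3) gives $h(x)\ge(1+x)/4$. Thus

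$$\rho(x,\mu)-\rho(-1,\mu)\ge(\tfrac14-\mu)(1+x)>0.$$

For $x<-1$ we have $\rho(x,\mu)=-\mu x>\rho(-1,\mu)$. So $x^*$ is the unique global minimizer.

For $x>-1$, write $h=I/J$, where $I$ and $J$ are the numerator and denominator in (1.1). Both are continuous and positive there. Put $b(t_2,t_3)=\min(1-t_2,\,2-2t_3)$. For small $|x|$, integration in $t_1$ gives

$$J(x)=\iint(b+xu)_+\,dt_2\,dt_3,\qquad I(x)=\tfrac12\iint(b+xu)_+^2\,dt_2\,dt_3,$$

over the rectangle $[0,2]\times[0,\frac32]$. Both are differentiable at $0$, with

$$J'(0)=\iint_{[0,1]^2}u\,dt_2\,dt_3=\frac{43}2,\qquad I'(0)=\int_{T\cap\{t_1>0\}}u\,dt .$$

The section of $T$ at $t_1=s$ is the rectangle $[0,1-s]\times[0,1-s/2]$. Integrating over $0<s<1$, the integrals of $1,\ t_1,\ t_2,\ t_3$ over $T\cap\{t_1>0\}$ are, respectively,

$$\frac5{12},\qquad\frac18,\qquad\frac7{48},\qquad\frac{17}{96}.$$

Hence $J(0)=5/12$, $h(0)=3/10$ and $I'(0)=617/96$. It follows that

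$$h'(0)=\frac{12}5\Big(\frac{617}{96}-\frac3{10}\cdot\frac{43}2\Big)=-\frac{11}{200}.$$

So $\rho(\cdot,\mu)$ has a negative derivative at $0$. For $x\ge0$ we have $h(x)\ge x-1$, so $\rho(x,\mu)\to\infty$ as $x\to\infty$. Its minimum over $[0,\infty)$ is therefore attained at a positive point, which is a local minimizer. □

Problem (3.1) lies in the convex–concave case of Conn and Gould. It has a Slater point and a single active index at the solution, with non-zero gradient and positive multiplier. At each infeasible point the violated set is convex with positive volume, and their Assumption 5 holds by (1.3). Thus "global" cannot be replaced by "local" in their Theorem 2.4.

If the bound $t_3\le1-\frac12t_1$ is replaced by $t_3\le1$, the feasible set is unchanged and $T$ becomes the product of a triangle and an interval. The penalty function is then convex.

## 4. Conclusions and open questions

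For convex programs with constraints affine in the index, the mean-violation penalty function is convex on products of simplices, ellipsoids and spectraplexes. On these sets, under Assumption 3, Proposition 1.1 supplies the full converse that Conn and Gould sought. Among simple polytopes, convexity for all such programs singles out the products of simplices. Two examples illustrate the results.

**Example 1.** On an interval, $M_T(g)=\frac12\big((y_0)_++(y_1)_+\big)$, where $y_0,y_1$ are the values of $g$ at the ends. This is the ordinary $\ell_1$ penalty. On a triangle with vertex values $y_0,y_1>0>y_2$, subtracting the corner where $g<0$ gives

$$3M_T(g)=y_0+y_1-\Big(\frac1{y_0}+\frac1{y_1}+\frac1{|y_2|}\Big)^{-1}.$$

In this region, Theorem 2.6 reduces to the concavity of the harmonic mean.

**Example 2.** The unit balls of the $\ell_2$ and $\ell_\infty$ norms are admissible in every dimension. The unit ball of the $\ell_1$ norm is not admissible for $p\ge3$.

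To see this, take $G=T$ and $s=1-\sum_jt_j$ in Lemma 3.1. For $0<\sigma<1$, the section $\{s=\sigma\}$ contains the non-negative points of that hyperplane. It also contains those with one coordinate in $[-\sigma/2,0)$ and all others non-negative. Hence

$$\frac{A(\sigma)}{A(0)}\ge(1-\sigma)^{p-1}+p\Big[(1-\tfrac\sigma2)^{p-1}-(1-\sigma)^{p-1}\Big].$$

It follows that $A'(0+)/A(0)\ge(p-1)(p-2)/2>0$.

We have not classified admissible polytopes that are not simple, or admissible convex bodies in general. A first question is whether a pyramid over an admissible body is admissible. We also do not know whether the behaviour in Theorem 3.4 can occur under Assumptions 1–3 with a planar index set. Finally, our results do not address the cost of evaluating $M_T$ in high dimension.

## Appendix 1. Proof of Lemma 2.5

We begin with the criterion of Goldstein and Wachter (2026) quoted in the Introduction, and give a short proof of the smooth case.

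Let $Z$ have a log-concave density $\varphi$ that is smooth and positive on an open interval and zero outside it. Suppose that $R=\bar F/\varphi$ is convex on that interval. Put $e(c)=\Psi_Z(c)-c$. For $c$ in the interval,

$$e(c)=\frac1{\bar F(c)}\int_c^\infty\bar F(z)\,dz=E[R(Z)\mid Z>c]\ge R(c)+R'(c)\,e(c).$$

Since $e'=e/R-1$, we obtain

$$e''=\frac{e-R-R'e}{R^2}\ge0 .$$

By (2.2), $e$ is continuous on $\mathbb R$ and all its slopes lie in $[-1,0]$. Its slope is $-1$ to the left of the interval and $0$ to the right. Hence $e$ is convex on $\mathbb R$.

Now let $\Gamma$ have density proportional to $z^{\alpha-1}\exp(-z)$ for $z>0$, where $\alpha\ge1$. For $Z=\Gamma$ and $c>0$,

$$R(c)=\int_0^\infty(1+s/c)^{\alpha-1}\exp(-s)\,ds .$$

This is convex because $\log(1+s/c)$ is convex in $c$. For $Z=-\Gamma$ and $y>0$,

$$R(-y)=\int_0^1u^{\alpha-1}\,y\exp\big((1-u)y\big)\,du,$$

which is also convex. Thus the mean residual life functions $e_+$ of $\Gamma$ and $e_-$ of $-\Gamma$ are convex on $\mathbb R$.

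We have

$$M_\Gamma(a,b)=\begin{cases}a\,e_+(-b/a),&a>0,\\ \max(b,0),&a=0,\\ |a|\,e_-(-b/|a|),&a<0.\end{cases}$$

On each open half-plane this is the perspective of a convex function, and so it is convex.

For either sign, $e_\pm(c)-\max(-c,0)$ is bounded. Indeed, $EZ\le\Psi_Z(c)\le\Psi_Z(0)$ for $c\le0$, and $0\le e(c)\le e(0)$ for $c\ge0$. Therefore $M_\Gamma(a,b)=\max(b,0)+O(|a|)$. So $M_\Gamma$ is continuous, and convex on each closed half-plane.

Finally, $M_\Gamma$ dominates the convex function $\max(0,\,aE\Gamma+b)$ and agrees with it when $a=0$. On any line crossing $a=0$, the left derivative of $M_\Gamma$ at the crossing is consequently at most the right derivative. Hence $M_\Gamma$ is convex. □

## Appendix 2. Proof of Lemma 3.2

We may assume $p\ge2$. Choose affine coordinates in which $0$ is a vertex of $T$ and its neighbours are the unit vectors $e_1,\dots,e_p$. The facets through $0$ then have the inequalities $t_j\ge0$.

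The vertex $e_i$ lies on the facets $t_j=0$, $j\ne i$, and on exactly one further facet $F_i$. This facet does not contain $0$, so its inequality can be written as

$$\sum_ja_{ij}t_j\le1,\qquad a_{ii}=1.$$

Since $T$ is simple, every edge at $e_i$ other than $[0,e_i]$ lies in $F_i$.

For $j\ne i$, consider the face of $T$ in the $(t_i,t_j)$-plane.

- If it is a triangle, then $e_j\in F_i$. Hence $a_{ij}=1$ and $F_j=F_i$.
- If it is a parallelogram, then $e_i+e_j\in F_i$. Hence $a_{ij}=0$ and $F_j\ne F_i$.

Partition the indices into classes, placing $i$ and $j$ together when $F_i=F_j$. The polytope

$$\Pi=\Big\{t\ge0:\ \sum_{j\in Q}t_j\le1\ \text{ for every class }Q\Big\}$$

is a product of simplices. It contains $T$, and each of its facet hyperplanes is a facet hyperplane of $T$.

If a vertex $w$ of $\Pi$ belongs to $T$, it is a vertex of $T$. By simplicity, the $p$ facet hyperplanes of $\Pi$ through $w$ account for all facets of $T$ through $w$. So $T$ and $\Pi$ coincide near $w$.

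Call a vertex of $\Pi$ *good* if it and all its neighbours in $\Pi$ belong to $T$. The origin is good. Let $w$ be good, let $G$ be a two-dimensional face of $\Pi$ containing $w$, and let $w',w''$ be the neighbours of $w$ in $G$. Then $G\cap T$ is a two-dimensional face of $T$ with edges $[w,w']$ and $[w,w'']$. Each of $G$ and $G\cap T$ is either the triangle or the parallelogram spanned by these two edges. They coincide near $w'$, so they are equal.

Since $\Pi$ is simple, every path of two edges starting at $w$ lies in such a face $G$. All neighbours of $w$ are therefore good. The graph of $\Pi$ is connected, so every vertex of $\Pi$ belongs to $T$, and $T=\Pi$. □
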